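# The Sampling Cost of Discrete Neighbors in Smooth Mixed Variable Simulation-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper and lower bounds are proved for the worst-case number of simulation responses needed to find an $\varepsilon$-stationary point of a linearly constrained mixed variable problem. The objective has an $L$-Lipschitz gradient and initial gap at most $\Gamma$. The noise is independent and normal, with standard deviation at most $\sigma$, where $\sigma\ge\varepsilon^2/(4L)$. For $n$ continuous variables, $m$ discrete neighbors and a constraint matrix of rank $k$, the number of responses is of order $(n^2+mn+mk^2)\,\sigma^2L^3\Gamma\varepsilon^{-6}$. The first two terms are sharp up to absolute constants, and the third up to logarithmic factors. Without the optimality condition that the extended poll enforces, the leading factor falls to $n^2+m$, up to logarithms of $k$. The lower bounds hold for all randomized algorithms, provided that $n$ and $L\Gamma/\varepsilon^2$ are at least polylogarithmic in the problem parameters.

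**Key words:** mixed variable programming, ranking and selection, extended poll, sample complexity, stochastic optimization

## 1 Introduction

We study how much simulation is needed to optimize a stochastic system whose design has both continuous and categorical variables. A production line, for instance, may have adjustable machine speeds together with a choice of dispatching rule at each station. The performance of a design $x$ is observed only through a random response $F(x,\omega)$, and the problem is

$$\min_{x\in\Theta} f(x),\qquad f(x)=E[F(x,\omega)].$$

Here $x=(x^c,x^d)\in\Theta=\Theta^c\times\Theta^d$, where $\Theta^d$ is finite and $\Theta^c=\{x^c\in\mathbb R^n: Ax^c\le \bar b\}$. The simulation cannot be run at infeasible points.

Audet and Dennis [3] defined local optimality for such problems through a set of discrete neighbors. A solution must be stationary in the continuous variables and no worse than its neighbors, and every neighbor that ties with it must also be stationary. The last requirement is the reason for their *extended poll*, which searches for continuous descent from promising neighbors. Sriver, Chrissis and Abramson [15] carried this framework over to stochastic responses by making each decision with a ranking and selection (R&S) procedure. Like Trosset [16], they found that the required sample sizes grow without bound, and they proposed stopping rules to contain them. Their analysis is asymptotic. It leaves open how many responses the problem actually requires, and whether solving a fresh selection problem at every iteration is wasteful.

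Later work has concentrated on continuous variables. Stochastic direct search is analyzed in [4, 8]. For unconstrained problems with independent noise, $O(n^2\varepsilon^{-6})$ responses suffice to obtain a gradient of norm $\varepsilon$ [1], while the lower bounds for strongly convex problems [1, 14] give only the order $n^2\varepsilon^{-4}$. Lower bounds for oracles that return gradients appear in [2, 7, 21]. When the same random sample can be evaluated at several points, lower bounds linear in $n$ were recently obtained by Zhang et al. [20] for queries confined to a ball, and by Xia and Yuan [19] for unrestricted queries in dimension at least of order $\varepsilon^{-2}$. None of these bounds involves categorical variables.

In this paper, we determine the sampling cost of the mixed variable problem. Suppose that each point has at most $m$ neighbors and that $A$ has rank at most $k$. Let the gradient be $L$-Lipschitz, the initial gap at most $\Gamma$, and the noise independent and normal with standard deviation at most $\sigma$, where $\sigma\ge\varepsilon^2/(4L)$. These constants are known to the algorithm. With approximate stationarity as in Definition 2.1, the worst-case number of responses is $\sigma^2L^3\Gamma\varepsilon^{-6}$ times the following factor.

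| | No constraints (sharp up to constants) | Constraints of rank $k$ (sharp up to logarithms) |
|---|---|---|
| Without the extended poll condition | $n^2+m$ | $n^2+m$ |
| With the extended poll condition | $n^2+mn$ | $n^2+mn+mk^2$ |

The lower bounds require $n$ to exceed a squared logarithm of the problem parameters. They also require $L\Gamma/\varepsilon^2$ to exceed a constant or, for the term $mk^2$, a power of that logarithm. Theorem 4.14 gives the precise statement.

Three consequences hold in this range. First, constraints and categorical variables are cheap separately but expensive together. Linear constraints alone, or up to $n$ neighbors alone, leave the factor at $n^2$ up to logarithms. Yet $n$ neighbors together with simple nonnegativity bounds raise it to nearly $n^3$. Second, the upper bounds are attained by a method that calls an R&S procedure afresh at each iteration. Reusing old responses, for example in a surrogate model, therefore gains at most the stated constants and logarithms in the worst case. Third, the case $m=1$, $k=0$ shows that the rate $n^2\varepsilon^{-6}$ of [1] is optimal.

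The main step is Theorem 4.9. It joins $T$ independent selection problems into one smooth objective, in such a way that their sampling costs add and only polylogarithmically many further variables are needed. The gated chain and the normalization of the variables follow Carmon et al. [7]. Charging a sampling cost to each link follows [2, 19, 20], and other nested constructions appear in [19, 21]. Our chain reuses its variables by passing the record of its progress up a binary tree. For the term $mk^2$, we combine it with the moment matching method of [12, 18].

Section 2 defines approximate stationarity and states the two outside results that we need. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 treats termination and almost sure convergence, and Section 6 concludes.

## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. The gradient $\nabla f$ is taken in the continuous variables and has Lipschitz constant $L$. For a tolerance $\varepsilon>0$, we set

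$$\eta=\frac{\varepsilon^2}{4L},\qquad \Delta=\frac{\varepsilon}{L}.$$

### 2.1 Mixed Variables

Each $x\in\Theta$ has a finite set $\mathcal N(x)\subset\Theta$ of discrete neighbors, which contains $x$. We write $y+v$ for $(y^c+v,y^d)$, and call $v$ a *feasible step* at $y$ if $y+v\in\Theta$. The first-order conditions of [3, 15] at $x$ are as follows.

1. $\nabla f(x)^Tv\ge0$ for every feasible step $v$ at $x$.
2. $f(y)\ge f(x)$ for every $y\in\mathcal N(x)$.
3. $\nabla f(y)^Tv\ge 0$ for every $y\in\mathcal N(x)$ with $f(y)=f(x)$ and every feasible step $v$ at $y$.

Finite sampling cannot recognize an exact tie, so a quantitative version is needed. For $\nu>0$ and $g\in\mathbb R^n$, let

$$D_\nu(y,g)=\max\{-g^Tv-\nu L\|v\|^2: v\text{ is a feasible step at }y\}\ \ge 0,\tag{1}$$

and put $D(y)=D_1(y,\nabla f(y))$.

**Definition 2.1** *A point $x\in\Theta$ is* $\varepsilon$-stationary *if*

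$$f(x)-f(y)+D(y)\le\eta\quad\text{for all } y\in\mathcal N(x).\tag{2}$$

*It is* weakly $\varepsilon$-stationary *if $D(x)\le\eta$ and $f(x)-f(y)\le\eta$ for all $y\in\mathcal N(x)$.*

The first notion implies the second. For an unconstrained continuous problem, both reduce to $\|\nabla f(x)\|\le\varepsilon$. The weak notion expresses only Conditions 1 and 2. A single step from $y$ reaches a value of at most $f(y)-D(y)$. Thus, when (2) fails, an extended poll from $y$ could improve on $x$ by more than $\eta$ in one step. In particular, every global minimizer satisfies (2).

As in [15], we call $\mathcal N$ *continuous* if, whenever $x_i\to x$, every $y\in\mathcal N(x)$ is a limit of points $y_i\in\mathcal N(x_i)$. The discrete part of a convergent sequence is eventually constant.

**Lemma 2.2** *Let $\mathcal N$ be continuous. If $x_i$ is $\varepsilon_i$-stationary, $\varepsilon_i\to0$ and $x_i\to x$, then $x$ satisfies Conditions 1–3.*

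**Proof.** Fix $y\in\mathcal N(x)$ and $w\in\Theta^c$. Bound $D(y_i)$ below by using the step $w-y_i^c$, and pass to the limit in (2). Maximizing over $w$ gives $f(x)-f(y)+D(y)\le0$, which yields Condition 2. If $f(y)=f(x)$, then $D(y)=0$. Using the steps $tv$ with $t\downarrow0$ then gives $\nabla f(y)^Tv\ge0$. This is Condition 3, and Condition 1 is the case $y=x$. ∎

### 2.2 Bound and Linear Constraints

Let $V=\ker A$, and write $g=g_V+g_\perp$ with $g_V\in V$ and $g_\perp\in V^\perp$. Steps in $V$ do not affect feasibility, so

$$D_\nu(y,g)=\frac{\|g_V\|^2}{4\nu L}+D_\nu(y,g_\perp).\tag{3}$$

The first term depends only on a norm, which is cheaper to estimate than a vector. For the second, the sample points must be adapted to the shape of the feasible region. Positions of convex bodies are used for a similar purpose in [10]. We write $\|\cdot\|_K$ and $h_K$ for the gauge and the support function of a convex body $K$.

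**Theorem 2.3** (Bizeul and Klartag [6, Corollary 1.7], using [13]) *For every convex body $K\subset\mathbb R^k$, there are $v_0\in K$ and a nonsingular matrix $G$ such that $K'=G^{-1}(K-v_0)$ contains the origin in its interior and, for a standard normal vector $z$,*

$$E\|z\|_{K'}=1,\qquad E\,h_{K'}(z)\le Ck\log^3(k+1).$$

The body $K'$ is a dilate of the isotropic position of $K$. The sharper estimate in [5] would reduce the powers of $\log(k+1)$ below.

### 2.3 Ranking and Selection

Neighbors may be arbitrarily close in quality, so we need a procedure whose guarantee also holds inside the indifference zone. Median elimination has this property.

**Theorem 2.4** (Even-Dar, Mannor and Mansour [9]) *Given $m$ Bernoulli populations, there is a procedure that takes $O(m\delta^{-2}\log(2/\alpha))$ observations and, with probability at least $1-\alpha$, selects a population whose mean is within $\delta$ of the largest.*

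We denote this procedure, with $\delta=1/2$ and $\alpha=1/10$, by RS.

## 3 The Screen, Select and Step Algorithm

Each iteration applies RS to the outcomes of a screening test, which asks whether a neighbor offers useful descent. A full gradient estimate is made only at the selected neighbor. The sampling procedures are given in Figure 1 and the algorithm in Figure 2. The symbol $\overline F$ denotes a mean of fresh responses, and $M=\lceil\sigma^2/\eta^2\rceil$. A procedure returns $0$ if its subspace is trivial.

> **Free probe at $y$.** Let $c_0=1/1500$ and $\tau=c_0\Delta/\sqrt n$. Draw a standard normal $z\in V$. Return $z$ and $Y=[\overline F(y+\tau z)-\overline F(y-\tau z)]/(2\tau)$, with $\lceil\sigma^2/(c_0\varepsilon\tau)^2\rceil$ responses in each mean.
>
> **NORM($y$).** Take $C$ free probes and return the root mean square of the values $Y$.
>
> **FREE($y$).** Take $Cn$ free probes and return the least squares coefficient $\hat g_V$ of $Y$ on $z$.
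>
> **CONS($y$).** Apply Theorem 2.3 to $K=\{v\in V^\perp: y+v\in\Theta,\ \|v\|\le\Delta\}$. Let $p=\lceil Ck^2\log^7(k+1)\rceil$, $\lambda=1+3\sqrt{2\log(200p)}$ and $c_1=1/128$. Draw standard normal $z_1,\dots,z_p\in V^\perp$. If some $\pm z_i$ lies outside $\lambda K'$, return $0$. Otherwise, let $Y_i$ be half the difference of the means of $M$ responses at the two points $y+c_1(v_0\pm Gz_i/\lambda)$. Compute the least squares coefficient $\hat\theta$ of $Y$ on $z$, and return $\hat g_\perp=(\lambda/c_1)G^{-T}\hat\theta$.
>
> **DIFF($x,y$).** Return $\overline F(x)-\overline F(y)$, using $CM$ responses so that the standard deviation is at most $\eta/200$.
>
> **SCREEN($x,y$).** Let $\hat D=2\,\mathrm{NORM}(y)^2/(7L)+D_{7/8}(y,\mathrm{CONS}(y))$. Return 1 if $\mathrm{DIFF}(x,y)+\hat D\ge3\eta/4$, and 0 otherwise.

Figure 1: Sampling Procedures.

> **Initialization.** Set $X_0=x_0$ and $t_{\max}=\lceil200\Gamma/\eta\rceil$. For $t=0,\dots,t_{\max}-1$, do the following.
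>
> 1. SELECT step: Apply RS to the populations $\mathrm{SCREEN}(X_t,y)$, $y\in\mathcal N(X_t)$. Let $y$ be the selected neighbor.
> 2. DESCENT step: Set $\hat g=\mathrm{FREE}(y)+\mathrm{CONS}(y)$. Let $\hat v$ attain $D_{5/8}(y,\hat g)$, and set $Z=y+\hat v$.
> 3. ACCEPT step: If $\mathrm{DIFF}(X_t,Z)\ge\eta/8$, set $X_{t+1}=Z$. Otherwise, set $X_{t+1}=X_t$.
>
> **Return** one of $X_0,\dots,X_{t_{\max}-1}$, chosen uniformly at random.

Figure 2: The Screen, Select and Step Algorithm.

The *weak version* of the algorithm replaces Steps 1 and 2 by a fair coin toss between two options. One is to perform Step 2 with $y=X_t$. The other is to apply RS to the indicators of $\mathrm{DIFF}(X_t,y)\ge3\eta/4$ and take the selected neighbor as $Z$.

## 4 Proof of the Complexity Bounds

The analysis uses the following assumptions.

**A1:** The polyhedron $\Theta^c$ has nonempty interior, $\operatorname{rank}A\le k\le n$, and $|\mathcal N(x)|\le m$ for all $x$.

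**A2:** For each fixed $x^d$, the function $f$ has an $L$-Lipschitz gradient on $\Theta^c$.

**A3:** The starting point satisfies $f(x_0)-\inf_\Theta f\le\Gamma$.

**A4:** A response at $x\in\Theta$ equals $f(x)+\sigma(x)\xi$, where $\xi$ is standard normal and independent of the past, and $0\le\sigma(x)\le\sigma$.

**A5:** $\sigma\ge\eta$ and $\Gamma\ge\eta$.

Assumption **A4** allows unknown and unequal variances, but excludes common random numbers. Assumption **A5** says that the improvement being sought is no larger than the noise bound or the initial gap. We assume no bound on the gradient, the constraints may be degenerate, and candidates may tie.

An *algorithm* knows $\Theta$, $\mathcal N$, $x_0$ and all the constants. It may randomize, choose its sample points in $\Theta$ adaptively, and return any point of $\Theta$. Let $N^*$ be the least $N$ with the following property: for all $\Theta$, $\mathcal N$ and $x_0$ satisfying **A1**, some algorithm takes at most $N$ responses and, whenever **A2**–**A4** hold, returns an $\varepsilon$-stationary point with probability at least $2/3$. Define $N^*_w$ in the same way for weak $\varepsilon$-stationarity, so that $N^*_w\le N^*$. Both are measured in units of

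$$B=\frac{\sigma^2\Gamma}{\eta^3}=\frac{64\,\sigma^2L^3\Gamma}{\varepsilon^6}.$$

### 4.1 Controlling Estimation Errors

In this subsection, $g=\nabla f(y)$. We use the Gaussian Poincaré and concentration inequalities, and the symmetrization and contraction principles [11]. We also use the fact that, for $p\ge Cd$ standard normal vectors in $\mathbb R^d$, the matrix $\hat\Sigma=p^{-1}\sum z_iz_i^T$ satisfies $\|\hat\Sigma-I\|\le C\sqrt{d/p}$ with probability at least $0.999$ [17]. The use of a Poincaré inequality in the first lemma follows [1].

**Lemma 4.1** *NORM and FREE take $O(nM)$ and $O(n^2M)$ responses, respectively. Each of the following holds with probability at least $0.98$:*

$$\big|\mathrm{NORM}(y)^2-\|g_V\|^2\big|\le\frac{\|g_V\|^2+\varepsilon^2}{25},\qquad \|\hat g_V-g_V\|\le\frac{\varepsilon}{50}.$$

**Proof.** A free probe takes $O(nM)$ responses. Its error $Y-g^Tz$ is the sum of a function $b(z)$ and centered noise of variance at most $c_0^2\varepsilon^2$. The function $b$ is odd, and $\|\nabla b(z)\|\le L\tau\|z\|$ by **A2**. The Poincaré inequality gives $Eb(z)^2\le L^2\tau^2n=c_0^2\varepsilon^2$. By Markov's inequality, the root mean square error of any fixed number of probes is at most $15c_0\varepsilon=\varepsilon/100$ with probability at least $0.99$.

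For a large enough constant number of probes, the root mean square of the values $g^Tz$ is within $\|g_V\|/100$ of $\|g_V\|$ with probability at least $0.99$. Hence $|\mathrm{NORM}(y)-\|g_V\||\le(\|g_V\|+\varepsilon)/100$, which implies the first bound. With $Cn$ probes, $\hat\Sigma\succeq I/4$ with probability at least $0.99$. The least squares error is then at most twice the root mean square error of the probes. ∎

**Lemma 4.2** *CONS samples only feasible points and takes $O(k^2\log^7(k+1)M)$ responses. With probability at least $0.98$, every feasible step $v\in V^\perp$ at $y$ satisfies*

$$|(\hat g_\perp-g_\perp)^Tv|\le\eta/16+L\|v\|^2/8.\tag{4}$$

**Proof.** The steps to the sample points lie in $c_1K$, which is contained in $K$ because $0\in K$. The count of responses is immediate.

Define the norm $\|w\|_*=h_{K'}(w)+h_{K'}(-w)$, and let $\chi=E\|z\|_*\le Ck\log^3(k+1)$. For a unit vector $e$, conditioning on $e^Tz$ and applying Jensen's inequality gives $\|e\|_{K'}\le\sqrt{2\pi}$. The same argument gives $|e|\le\sqrt{\pi/2}\,E|z|$ for every norm $|\cdot|$. Thus the gauge is 3-Lipschitz, and $\|w\|_*\le2\chi\|w\|$ for all $w$. By concentration and the choice of $\lambda$, all the vectors $\pm z_i$ lie in $\lambda K'$ with probability at least $0.99$.

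On $c_1K$, the remainder $r(v)=f(y+v)-f(y)-g^Tv$ is $c_1\varepsilon$-Lipschitz and satisfies $|r|\le\eta$. Extend $r$ to $V^\perp$ by composing it with the projection onto $c_1K$, which preserves both properties. We may then analyze the regression for unrestricted normal $z_i$, with zero noise for excluded draws, at a cost of $0.01$ in probability. We have

$$Y_i=\theta^Tz_i+b(z_i)+s(z_i)\xi_i,\qquad \theta=(c_1/\lambda)G^Tg_\perp,$$

where $b(z)$ is the odd part of $r(c_1(v_0+Gz/\lambda))$, $|b|\le\eta$ and $0\le s\le\eta$. Let $\theta'=E[z\,b(z)]$, so that $\|\theta'\|\le\eta$. Gaussian integration by parts gives $\theta'=(c_1/\lambda)G^Tg'$, where $g'$ is an average of gradients of $r$. Hence $\|g'\|\le c_1\varepsilon$. The normal equations give $\hat\theta-\theta-\theta'=\hat\Sigma^{-1}W$, where

$$pW=\sum_i\big(z_ib(z_i)-\theta'\big)+\sum_is(z_i)\xi_iz_i-\sum_i\big(z_iz_i^T\theta'-\theta'\big).$$

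Fix any norm $|\cdot|$. By symmetrization and contraction, the first sum has expected norm at most $2\eta\sqrt p\,E|z|$. By contraction conditional on the $z_i$, the second has expected norm at most $\eta E|\sum\xi_iz_i|\le\eta\sqrt p\,E|z|$. For the third, write $\theta'=\|\theta'\|e$ and $z_i=t_ie+z_i'$ with $z_i'\perp e$. The sum equals $\|\theta'\|\big(\sum(t_i^2-1)e+\sum t_iz_i'\big)$, whose expected norm is at most $\eta(\sqrt{2p}\,|e|+\sqrt p\,E|z|)\le3\eta\sqrt p\,E|z|$. Therefore $E|W|\le6\eta E|z|/\sqrt p$.

Apply this bound to $\|\cdot\|_*$ and to $\|\cdot\|$. With probability at least $0.99$,

$$\|W\|_*\le C\eta\chi/\sqrt p,\qquad\|W\|\le C\eta\sqrt{k/p},\qquad\|\hat\Sigma^{-1}-I\|\le C\sqrt{k/p}.$$

Since $p\ge k^2$, it follows that

$$\|\hat\Sigma^{-1}W\|_*\le\|W\|_*+2\chi\|(\hat\Sigma^{-1}-I)W\|\le C\eta\chi/\sqrt p.$$

If $v\in K$, then $G^{-1}v$ is a difference of two points of $K'$, and so

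$$|(\hat g_\perp-g_\perp)^Tv|\le c_1\varepsilon\Delta+C\lambda\chi\eta/\sqrt p\le\eta/32+\eta/32,$$

once the constant in $p$ is large enough. A feasible step with $\|v\|>\Delta$ is $\|v\|/\Delta$ times a point of $K$. Its error is therefore at most $(\eta/16)\|v\|^2/\Delta^2=L\|v\|^2/64$. ∎

### 4.2 Progress of the Iterates

The next lemma shows that a fixed significance level is enough for each selection.

**Lemma 4.3** *If $X_t=x$ is not $\varepsilon$-stationary, then $f(Z)\le f(x)-\eta/4$ with conditional probability at least $2/5$. The same holds for the weak version when $x$ is not weakly $\varepsilon$-stationary.*

**Proof.** For a neighbor $y$ with gradient $g$, equation (3) and Lemmas 4.1 and 4.2 show that, with probability at least $0.9$,

$$D_1(y,g)-\eta/8\le\hat D\le D_{3/4}(y,g)+\eta/8,\qquad|\mathrm{DIFF}(x,y)-f(x)+f(y)|\le\eta/8.$$

Call $y$ *useful* if $f(x)-f(y)+D_{3/4}(y,g)\ge\eta/2$. A neighbor that violates (2) passes the screen with probability at least $0.9$. One that is not useful passes with probability at most $0.1$. By Theorem 2.4, the selected neighbor is useful with probability at least $0.9$.

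The second bound of Lemma 4.1 implies the analogue of (4) on $V$. Thus, with probability at least $0.96$, the estimate in Step 2 satisfies $|(\hat g-g)^Tv|\le\eta/8+L\|v\|^2/8$ for all feasible steps. In that case **A2** gives

$$f(Z)\le f(y)-D_{5/8}(y,\hat g)+\eta/8\le f(y)-D_{3/4}(y,g)+\eta/4.$$

For a useful $y$, the right side is at most $f(x)-\eta/4$.

Now consider the weak version. If $D(x)>\eta$, then $x$ itself is useful, and the first option succeeds with probability at least $0.96$. If $f(x)-f(y)>\eta$ for some neighbor, then the second option finds a decrease of at least $5\eta/8$ with probability at least $0.9$. Each option is chosen with probability $1/2$. ∎

**Theorem 4.4** *Under **A1**–**A5**,*

$$N^*\le C\big(n^2+mn+mk^2\log^7(k+1)\big)B,\qquad N^*_w\le C\big(n^2+m+k^2\log^7(k+1)\big)B.$$

**Proof.** Condition on $\delta=f(X_t)-f(Z)$, and let $\zeta$ be the error of DIFF in Step 3. The expected decrease is $\delta\,P(\delta+\zeta\ge\eta/8)$. This is at least $\eta/8$ if $\delta\ge\eta/4$, and is nonnegative if $\delta\ge0$. If $\delta<0$, it is at least $-|\delta|P(\zeta\ge|\delta|)\ge-\eta/200$. By Lemma 4.3,

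$$E[f(X_t)-f(X_{t+1})]\ge\frac{\eta}{20}P(X_t\text{ is not $\varepsilon$-stationary})-\frac{\eta}{200}.$$

Summing over $t$ and using **A3**, the returned point fails with probability at most $20\Gamma/(\eta t_{\max})+1/10\le1/5$. An iteration makes $O(m)$ calls to SCREEN and one further call to each of FREE, CONS and DIFF. Since $Mt_{\max}\le CB$, the first bound follows. The weak version is treated in the same way, with $O(m)$ calls to DIFF in place of the screens. ∎

### 4.3 Chaining Selection Problems

We turn to the lower bounds. The construction is made in normalized units, with constant noise level $\sigma_0$, and is rescaled in Section 4.5. It has one categorical variable $j\in\{1,\dots,m\}$, and $\mathcal N(x)=\{x^c\}\times\{1,\dots,m\}$. The only constraints are bounds $w\ge0$ on a block $w$ of $k'$ variables, where $k'$ may be zero.

**Definition 4.5** *A* stage *consists of a random function $q(a,w,j)$ and an independent vector $v\sim N(0,I_d/d)$. The function is smooth in $(a,w)\in\mathbb R\times\mathbb R_+^{k'}$. For $|a|\le2$, it is nondecreasing in $a$ and takes values in $[0,10]$. A* query *$(\gamma,u,w,j)$, with $\gamma\in[0,1]$ and $\|u\|\le1$, returns $\gamma\,q(v^Tu,w,j)+\sigma_0\xi$. The stage is* $Q$-hard *if, for every adaptive strategy, the probability that one of the first $Q$ queries has $v^Tu>1/8$ is at most $1/10$.*

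We now join $T=2^J$ independent copies $(q_t,v_t)$ of a stage, where $J\ge1$.

**Keys.** A *key* is a pair $\kappa=(\ell,\tau)$ with level $0\le\ell\le J$ and time $\tau\in\{2^\ell,2\cdot2^\ell,\dots,T\}$. The keys form a binary tree, in which the children of $(\ell,\tau)$ are $(\ell-1,\tau-2^{\ell-1})$ and $(\ell-1,\tau)$. The parent of $\kappa$ is $\kappa^+$, and the leaf $(0,t)$ is written $t$. For $\kappa'=(\ell',\tau')$, we write $\kappa\to\kappa'$ if $|\ell-\ell'|\le1$ and $\tau'\le\tau$. In particular, $\kappa\to\kappa$.

Leaf $t$ carries the vector $v_t\in\mathbb R^d$. Every other key carries an independent vector $v_\kappa\sim N(0,I_{d'}/d')$, where $d'\le d$. The keys are *regular* if $0.9\le\|v_\kappa\|^2\le1.1$ for all $\kappa$.

**Variables.** Besides $w$ and $j$, there are a scalar $s$ and eight blocks of free variables at each level. The blocks have dimension $d$ at level 0 and $d'$ at the other levels. Key $(\ell,\tau)$ is assigned to block number $\tau/2^\ell \bmod 8$ of its level. With $z$ denoting that block, let

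$$R_\ell=(3/2)^\ell,\qquad a_\kappa=\frac{v_\kappa^Tz}{\sqrt{R_\ell^2+\|z\|^2}}.$$

We also set $a_0=1$.

**Switches.** Fix a nondecreasing $C^\infty$ function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\Psi(a)=S(8a-1)$, which rises on $[1/8,1/4]$, and $\Phi(a)=S(4a-1)$, which rises on $[1/4,1/2]$. Define

$$p_0(s)=1-S(3s-1),\qquad p_t(s)=S(3(s-t)+2)-S(3(s-t)-1)\quad(1\le t\le T).$$

These functions are nonnegative, and they sum to 1 when $s\le T$. For $t\ge1$, $p_t$ has integral 1 and vanishes unless $|s-t|<2/3$. Next, let

$$\lambda_t(s)=\int_{-\infty}^sp_t,\qquad\lambda_\kappa(s)=S\Big(\frac{s-\tau}{2^{\ell-1}}-1\Big)\ \ (\ell\ge1),\qquad\beta_\kappa(s)=S\Big(4-\frac{|s-\tau|}{2^\ell}\Big),$$

with $\lambda_{\kappa^+}=0$ for the root. Each $\lambda_\kappa$ reaches 1 by $s=\tau+2^\ell$, before $\lambda_{\kappa^+}$ leaves 0. Hence $\lambda_\kappa\ge\lambda_{\kappa^+}$. We call $\kappa$ *current* if $|s-\tau|\le3\cdot2^\ell$, in which case $\beta_\kappa=1$. Finally, let

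$$\gamma_t=S(3(s-t)+3)\,S(3(t-s))\,\Psi(a_{t-1}).$$

This vanishes unless $t-1<s<t$. It equals 1 if $t-2/3\le s\le t-1/3$ and $a_{t-1}\ge1/4$.

**Objective.** Let $e(w)\ge0$ be a fixed linear function, and let $\Lambda$ be a constant chosen below. Set

$$
\begin{aligned}
f={}&\Lambda\Big[\int_0^s(1-2p_0)-2\sum_\kappa2^\ell(\lambda_\kappa-\lambda_{\kappa^+})\Phi(a_\kappa)\Big]+\sum_{\text{blocks }z}\Big(\sqrt{R_\ell^2+\|z\|^2}-R_\ell\Big)\\
&-\sum_{\kappa\to\kappa'}2R_{\ell'}\beta_\kappa\beta_{\kappa'}\Psi(a_\kappa)(2+a_{\kappa'})-\sum_{t=1}^T\gamma_t\,q_t(a_t,w,j)+e(w).
\end{aligned}\tag{5}
$$

The starting point is $x_0=(0,1)$.

The bracket in (5) drives $s$ forward when the recent keys are matched, and backward otherwise. The reward for an old key is gradually handed to its parent, which frees its block for reuse. The sum over $\kappa\to\kappa'$ makes a matched key pull the earlier current keys into place. Only the terms $\gamma_tq_t$ reveal a later key.

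**Lemma 4.6** *Let the keys be regular. The $s$-derivative of the second line of (5) is bounded by an absolute constant $C_1$. With $\Lambda=C_1+1$, we have $f(x_0)-\inf f\le C_0T$ for an absolute constant $C_0\ge1$. Moreover, $\|\nabla^2f\|\le C(1+L_q)$, where $L_q$ bounds the gradients and Hessians of the $q_t$ for $|a|\le2$.*

**Proof.** At each $s$, only $O(1)$ terms per level contribute to the sums over keys, and at most one $\gamma_t$ is nonzero. A term of the sum over $\kappa\to\kappa'$ has size $O(R_\ell)$ and $s$-derivative $O(R_\ell/2^\ell)=O((3/4)^\ell)$. This proves the first claim, and shows that the whole sum is $O(T)$. Cancellation between parents and children gives

$$\sum_\kappa2^\ell(\lambda_\kappa-\lambda_{\kappa^+})=\sum_t\lambda_t\le T.$$

The integral in (5) is at least $-2/3$, and $f(x_0)=0$. The gap bound follows.

For $i=1,2$, the $i$th derivatives of $a_\kappa$, $\lambda_\kappa$ and $\beta_\kappa$ have operator norm $O(R_\ell^{-i})$, independently of the dimension. Each term at level $\ell$ in the two sums over keys is $O(2^\ell)$ times a product of boundedly many bounded factors with such derivatives. Its Hessian is therefore $O(2^\ell/R_\ell^2)=O((8/9)^\ell)$, and these bounds are summable. The square roots have a block diagonal Hessian of norm at most 1. The remaining terms contribute $O(1+L_q)$. ∎

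Regard the $a_\kappa$ in (5) as independent variables, and let $\mu_\kappa=-\partial f/\partial a_\kappa$. For regular keys, every term contributes a nonnegative amount to $\mu_\kappa$.

**Lemma 4.7** *Let the keys be regular, and let $\kappa$ be a current key with block $z$. Then $a_\kappa\ge-1.05\|\nabla_zf\|$. If $\|\nabla_zf\|\le1/8$ and $\mu_\kappa\ge2R_\ell$, then $a_\kappa>1/2$.*

**Proof.** A key other than the root enters (5) only when $|s-\tau|<4\cdot2^\ell$. The times of two keys that share a block differ by at least $8\cdot2^\ell$, and the root is alone at its level. So $\kappa$ is the only key through which $f$ depends on $z$. Drop the subscripts, and let $r=\sqrt{R^2+\|z\|^2}$ and $u=z/r$. Then $\nabla_zf=u-(\mu/r)(v-au)$, and

$$v^T\nabla_zf=a-\frac\mu r(\|v\|^2-a^2),\qquad u^T\nabla_zf=\|u\|^2-\frac\mu r\,a(1-\|u\|^2).$$

The first identity proves the first claim, since $|a|\le\|v\|\le1.05$. Under the further hypotheses, suppose that $a\le1/2$. Then $|a|\le1/2$, and the first identity gives $0.65\,\mu/r\le0.64$. Hence $r\ge\mu\ge2R$ and $\|u\|^2\ge3/4$. The second identity now gives $u^T\nabla_zf\ge3/4-1/8$, a contradiction. ∎

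The next lemma shows that the chain has no approximately stationary points before its end, except at unsolved stages.

**Lemma 4.8** *Let the keys be regular, and suppose that a point satisfies:*

*(i) the gradient of $f$ in the free variables has norm at most $1/8$;*

*(ii) $a_t\ge1/4$ for every $t$ with $\gamma_t=1$.*

*Then $a_T\ge1/4$.*

**Proof.** Lemma 4.7 and (i) give the rule

$$\kappa\to\kappa',\quad\kappa\text{ and }\kappa'\text{ current},\quad a_\kappa\ge1/4\quad\Longrightarrow\quad a_{\kappa'}>1/2.\tag{6}$$

By Lemma 4.6, $\partial f/\partial s$ is within $C_1$ of

$$\Lambda\Big[1-2\sum_{t=0}^Tp_t\Phi(a_t)+\sum_{\kappa:\,\ell\ge1}2^\ell\lambda_\kappa'\sum_{\kappa'\text{ child of }\kappa}\big(\Phi(a_{\kappa'})-\Phi(a_\kappa)\big)\Big].\tag{7}$$

If $\ell\ge1$ and $\lambda'_\kappa(s)\ne0$, then $\tau+2^{\ell-1}<s<\tau+2^\ell$, so $\kappa$ and its children are current. By (6), either $\Phi(a_\kappa)=0$ or both children have $\Phi=1$. Thus the last sum in (7) is nonnegative.

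Let $U=\{t:p_t(s)>0\}$. If $a_t<1/4$ for every $t\in U$, then $\partial f/\partial s\ge\Lambda-C_1=1$, contrary to (i). So some member of $U$ has $a_t\ge1/4$. Let $t^*=\max U$. If $U$ has another member, it is $t^*-1$, and $t^*-2/3<s<t^*-1/3$. In either case, (ii) shows that $a_{t^*}\ge1/4$.

We claim that every current key $(\ell,\tau)$ with $\tau\le t^*$ has $a_\kappa>1/2$. For $i\le\ell$, let $\tau_i=2^i\lfloor t^*/2^i\rfloor\ge\tau$. The keys $(i,\tau_i)$ are current, because $|s-\tau_i|\le2^i+2/3$. Applying (6) along

$$(0,t^*)\to(1,\tau_1)\to\dots\to(\ell,\tau_\ell)\to(\ell,\tau)$$

proves the claim.

A key with $\ell\ge1$ and $\lambda_\kappa'\neq0$ has $\tau<s-1<t^*$. By the claim, the last sum in (7) vanishes, and $\Phi(a_t)=1$ for all $t\in U$. If $t^*<T$, then $s<T$ and $\sum_tp_t=1$. This gives $\partial f/\partial s\le-\Lambda+C_1=-1$, again contrary to (i). Hence $t^*=T$. ∎

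We can now show that the costs of the stages add.

**Theorem 4.9** *Let the stage be $Q$-hard. If an algorithm takes at most $N\le TQ/2$ responses from the random function (5), then its output satisfies $a_T>1/8$ with probability at most*

$$1/5+2T(N+1)e^{-d'/128}.$$

**Proof.** Treat the output as one more query. Let $f_t$ be obtained from (5) by replacing $\Psi(a_\kappa)$ and $\Phi(a_\kappa)$ by zero for all keys with $\tau\ge t$. Then $f_{T+1}=f$, and $f_t=f$ at any point where those keys have $a_\kappa\le1/8$. For $t\le T$, both $\gamma_t$ and $f_t+\gamma_tq_t(a_t,w,j)$ are determined by $q_1,\dots,q_{t-1}$ and the keys with $\tau<t$.

Consider an auxiliary experiment with a counter $t$, initially 1. When a query arrives, the counter is increased as long as $t\le T$ and the query has $a_t>1/8$. The response is then formed from $f_t$, with the same noise as in the true experiment.

Call a query *premature* if, after this update, it has $a_\kappa>1/8$ for some key with $\tau\ge t$. That key cannot be leaf $t$. So the counter is at most $t_\kappa$, where $t_\kappa=\tau-1$ for a leaf and $t_\kappa=\tau$ otherwise. Up to this query, the experiment coincides with one in which the counter is never raised above $t_\kappa$. The queries of the latter are independent of $v_\kappa$, so each has $a_\kappa>1/8$ with probability at most $e^{-d'/128}$. There are fewer than $2T$ keys. A premature query therefore occurs with probability at most $2T(N+1)e^{-d'/128}$. If none occurs, the true and auxiliary experiments agree, and an output with $a_T>1/8$ forces the counter to reach $T+1$.

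Call stage $t$ *quick* if the counter leaves the value $t$ after fewer than $Q$ responses from $f_t$. Condition on $q_1,\dots,q_{t-1}$, the keys with $\tau<t$, and the history up to the moment the counter reaches $t$. The pair $(q_t,v_t)$ is independent of this information. The queries examined at counter value $t$, starting with the one that raised the counter, form a strategy in the sense of Definition 4.5. So each stage is quick with probability at most $1/10$.

To reach $T+1$ with at most $TQ/2$ responses, at least $T/2$ stages must be quick. By Markov's inequality, this has probability at most $1/5$. ∎

### 4.4 Three Hard Stages

Each stage has a special category $j^*$, drawn uniformly from $\{1,\dots,m\}$. The first two have no bounded variables, and $e=0$:

$$\text{Stage I:}\quad q=2(2+a)\,\mathbf 1\{j=j^*\},\qquad\qquad\text{Stage II:}\quad q=4+2a\,\mathbf 1\{j=j^*\}.$$

At $a=0$, the special category has a better value in Stage I. In Stage II, it ties with the others and differs only in its gradient.

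**Lemma 4.10** *Suppose that $Qe^{-d/512}\le1/20$. Stage I is $Q$-hard if $Q\le c\,\sigma_0^2\max\{d^2,m\}$, and Stage II is $Q$-hard if $Q\le c\,\sigma_0^2md$.*

**Proof.** For the term $d^2$, reveal $j^*$. Each response is then a known quantity plus $x^Tv+\sigma_0\xi$, where $\|x\|\le2$. After $i$ responses, the posterior law of $v$ is normal, with mean $\bar v_i$ and covariance $\Sigma_i\preceq I/d$. One response lowers the trace of the covariance by at most $\|\Sigma_ix\|^2/\sigma_0^2\le4/(d\sigma_0)^2$. Hence $E\|\bar v_Q\|^2\le4Q/(d\sigma_0)^2$, and Doob's inequality gives

$$P\Big(\max_{i\le Q}\|\bar v_i\|>1/16\Big)\le1024\,Q/(d\sigma_0)^2\le1/20.$$

For the $i$th query, $u^T(v-\bar v_{i-1})>1/16$ has probability at most $e^{-d/512}$. A union bound completes this case.

For the other terms, compare with a null experiment in which $q\equiv0$ for Stage I and $q\equiv4$ for Stage II. There the queries are independent of $(j^*,v)$, and they succeed with probability at most $Qe^{-d/128}\le1/20$. Consider the joint law of $(j^*,v)$ and the history. The relative entropy of the null law with respect to the true law is the null expectation of the sum of the squared mean shifts, divided by $2\sigma_0^2$. This is at most $10Q/(m\sigma_0^2)$ in Stage I and $2Q/(md\sigma_0^2)$ in Stage II. By Pinsker's inequality, the two success probabilities differ by at most $1/20$ when $c$ is small. ∎

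The third stage hides descent directions among the slopes at active bounds. Fix an integer $r\ge1$, and let

$$b=\frac1{4r^2},\qquad Q_1=\big\lfloor (k'\sigma_0)^2/2\big\rfloor.$$

**Lemma 4.11** *There are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-b\}\cup[0,1]$, with $\pi_1(\{-b\})\ge2/3$, that have the following property. Let $\theta\in\mathbb R^{k'}$ have independent coordinates, all with law $\pi_0$ or all with law $\pi_1$. Suppose that a strategy adaptively takes at most $2Q_1$ observations $\theta^Tx+\sigma_0\xi$, with $x\in[0,1/k']^{k'}$. Then the two laws of its history are within $k'/\sqrt{r!}$ in total variation.*

**Proof.** Let $t_i=(1-\cos(i\pi/r))/2$ for $0\le i\le r$. Let $l_i$ be the value at $-b$ of the $i$th Lagrange polynomial for these nodes. Then $\sum l_i=1$, and $l_i$ has sign $(-1)^i$. The Chebyshev polynomial $T_r(1-2t)$ equals $(-1)^i$ at $t_i$, so

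$$\sum_i|l_i|=T_r(1+2b)\le\cosh(2r\sqrt b)<2.$$

Thus $l=\sum l_i^+=1+\sum l_i^-\le3/2$. Put

$$\pi_0=\frac1l\sum_il_i^+\delta_{t_i},\qquad\pi_1=\frac1l\Big(\delta_{-b}+\sum_il_i^-\delta_{t_i}\Big).$$

Interpolation is exact for polynomials of degree at most $r$, so these measures have the same first $r$ moments.

Now change the laws of the coordinates one at a time. When changing that of $\theta_i$, reveal all the other coordinates. Each observation can then be simulated from a fresh copy of $\theta_i/k'+\sigma_0\xi$, by multiplying it by $k'x_i\le1$ and adding a known term and independent noise. The $2Q_1$ copies have a sufficient statistic with law $N(\mu\theta_i,1)$, where $\mu=\sqrt{2Q_1}/(k'\sigma_0)\le1$.

Relative to $N(0,1)$, the mixture density of this statistic is $\sum_p\mu^pE[\theta_i^p]H_p/p!$. The Hermite polynomials $H_p$ are orthogonal, with squared norms $p!$. By the Cauchy–Schwarz inequality, the two mixtures are within $(\sum_{p>r}1/p!)^{1/2}\le1/\sqrt{r!}$ in total variation. Summing over the $k'$ coordinates proves the lemma. ∎

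Draw independent vectors $\theta_1,\dots,\theta_m\in\mathbb R^{k'}$, with independent coordinates from $\pi_1$ for $j=j^*$ and from $\pi_0$ otherwise. Let

$$h_i=1-\exp(-\sqrt{k'}\,w_i),\qquad\varphi_j=\frac1{k'}\sum_i\theta_{ji}h_i,\qquad e(w)=\frac{b}{4\sqrt{k'}}\sum_iw_i,$$

and define

$$\text{Stage III:}\quad q=1-\varphi_j+2(2+a)\,S(-16\varphi_j/b-1).$$

The last factor is 0 for $\varphi_j\ge-b/16$ and 1 for $\varphi_j\le-b/8$. On $w\ge0$, the gradient and Hessian of $\varphi_j$ have norm at most 1, so $L_q\le C/b^2$.

**Lemma 4.12** *Suppose that $Q_1\ge1$, $Qe^{-d/512}\le1/20$, and*

$$3Q_1\Big(k'/\sqrt{r!}+e^{-(k'b)^2/8192}\Big)\le1/50.\tag{8}$$

*Then Stage III is $Q$-hard if $Q\le mQ_1/50$.*

**Proof.** Denote the two terms in parentheses by $\delta$ and $\delta'$. Run the first $Q$ queries in a simplified experiment with $q=1-\varphi_j$. Its responses have the form considered in Lemma 4.11. Its queries are independent of $v$, so they succeed with probability at most $1/20$. It agrees with the true experiment unless a query in category $j^*$ has $\varphi_{j^*}<-b/16$. We bound the probability of this event by comparison with a null experiment, in which $\theta_{j^*}$ is also drawn from $\pi_0$.

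Let $\mathcal A_1$ be the event that category $j^*$ receives at least $Q_1$ queries. In the null experiment, $j^*$ is independent of the queries, so $\mathcal A_1$ has probability at most $Q/(mQ_1)\le1/50$. This event is decided after at most $Q_1$ responses from category $j^*$. Apply Lemma 4.11, treating $j^*$ and the other $\theta_j$ as internal randomization. This gives $P(\mathcal A_1)\le1/50+\delta$.

Let $\mathcal A_2$ be the event that $\mathcal A_1$ fails and some query in category $j^*$ has $\varphi_{j^*}<-b/16$. Append the following test whenever $\mathcal A_1$ fails and category $j^*$ has been queried. Choose one of its queries uniformly, and take $Q_1$ more responses at the same $w$ with $\gamma=1$. Raise a flag if the resulting estimate of $\varphi_{j^*}$ is below $-b/32$.

The flag has probability at least $P(\mathcal A_2)/(2Q_1)$. In the null experiment $\varphi_{j^*}\ge0$, so its probability there is at most $\exp(-Q_1b^2/(2048\sigma_0^2))\le\delta'$. Lemma 4.11 gives $P(\mathcal A_2)\le2Q_1(\delta+\delta')$. The total success probability is thus at most $1/20+1/50+1/50<1/10$. ∎

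It remains to check that stationary points satisfy the hypotheses of Lemma 4.8. Call an instance *regular* if its keys are regular and, for Stage III, at least half the coordinates of $\theta_{j^*}$ equal $-b$ in every copy. By Lemma 4.6, its gradient has Lipschitz constant $L_0\ge1$, where $L_0=C$ for Stages I and II and $L_0=C/b^2$ for Stage III. Set

$$\zeta=\frac1{1024L_0}\ \ \text{(Stages I and II)},\qquad\zeta=\frac{b^3}{8192L_0}\ \ \text{(Stage III)},\qquad\eta_0=\frac{\zeta^2}{4L_0}.$$

In the next lemma, Definition 2.1 is used with $L_0$ in place of $L$.

**Lemma 4.13** *For a regular instance, every $\zeta$-stationary point has $a_T\ge1/4$. For Stage I, weak $\zeta$-stationarity suffices.*

**Proof.** Let $x=(x^c,j)$ be the point. Since $D(x)\le\eta_0$, the gradient in the free variables has norm at most $\zeta$. This gives (i) of Lemma 4.8. To prove (ii), suppose that $\gamma_t=1$. Let $j^*$ be the special category of copy $t$, and put $y=(x^c,j^*)$. At this value of $s$, the category enters $f$ only through $-q_t$.

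*Stage I.* If $j\ne j^*$, then $f(x)-f(y)=2(2+a_t)>\eta_0$, which is impossible. So $j=j^*$ and $\mu_t\ge2$. Lemma 4.7 gives $a_t>1/2$.

*Stage II.* Suppose that $a_t<1/4$. At $y$ we have $\mu_t\ge2$, so $\|\nabla f(y)\|>1/8$ by Lemma 4.7. Hence $D(y)>1/(256L_0)=4\zeta$. The same lemma at $x$ gives $a_t\ge-1.05\zeta$, so $f(y)\le f(x)+3\zeta$. The left side of (2) therefore exceeds $\zeta>\eta_0$, a contradiction.

*Stage III.* Let $j'$ be any category, and write $\theta=\theta_{j'}$. At $(x^c,j')$,

$$\sqrt{k'}\,\frac{\partial f}{\partial w_i}=\frac b4+\vartheta\,\theta_i(1-h_i),\qquad\text{where }\vartheta=-\frac{\partial q}{\partial\varphi}\ge1.$$

The right side is at least $b/4$ if $\theta_i\ge0$. It is at most $-b/4$ if $\theta_i=-b$ and $h_i<1/2$. Decrease $w_i$ by $h_i/\sqrt{k'}$ in the first case, and increase it by $1/\sqrt{k'}$ in the second. This step is feasible because $h_i\le\sqrt{k'}\,w_i$, and its norm is at most 1. The derivative along it is at most $-bE_{j'}/4$, where

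$$E_{j'}=\frac1{k'}\Big(\sum_{\theta_i\ge0}h_i+\#\{i:\theta_i=-b,\ h_i<1/2\}\Big)\le1.$$

Scaling the step by $bE_{j'}/(8L_0)$ gives

$$D(x^c,j')\ge\frac{(bE_{j'}/4)^2}{4L_0}.\tag{9}$$

In particular, $E_j\le4\zeta/b$.

Suppose that $j\ne j^*$. Then $E_j$ is the mean of all the $h_i$. Hence $f(y)-f(x)\le\varphi_{j^*}\le4\zeta/b$, and $E_{j^*}\ge1/2-2E_j\ge1/4$. By (9), $D(y)\ge b^2/(1024L_0)=8\zeta/b$. The left side of (2) is then at least $4\zeta/b>\eta_0$, a contradiction.

Therefore $j=j^*$, and

$$\varphi_j\le E_j-\frac b2\Big(\frac12-E_j\Big)\le-\frac b4+\frac{8\zeta}b\le-\frac b8.$$

It follows that $\mu_t\ge2$, and Lemma 4.7 gives $a_t>1/2$.

In all three cases, Lemma 4.8 completes the proof. ∎

### 4.5 Main Results

The following theorem combines the upper and lower bounds.

**Theorem 4.14** *Assume **A1**–**A5**. Let $B=\sigma^2\Gamma/\eta^3$ and $H=mn\sigma\Gamma/\eta^2$. There are absolute constants $c,C>0$ such that, if $n\ge C\log^2H$ and $\Gamma\ge C\eta$, then*

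$$c(n^2+m)B\ \le\ N^*_w\ \le\ C\big(n^2+m+k^2\log^7(k+1)\big)B,$$

$$c(n^2+mn)B\ \le\ N^*\ \le\ C\big(n^2+mn+mk^2\log^7(k+1)\big)B.$$

*If also $\Gamma\ge\eta(\log H)^C$, then*

$$N^*\ge\frac{mk^2}{(\log H)^C}\,B.$$

*The first two lower bounds hold without constraints, and the third with at most $k$ nonnegativity bounds. All three hold with a single categorical variable and a known constant variance.*

**Proof.** The upper bounds are Theorem 4.4. For the lower bounds, fix one of the three stages, with its constants $L_0$ and $\eta_0$. Let $T=2^J$ be the largest power of two with $C_0T\le\eta_0\Gamma/\eta$. Put

$$\sigma_0=\frac{\sigma\eta_0}{\eta},\qquad d=\Big\lfloor\frac n{32}\Big\rfloor,\qquad d'=\Big\lfloor\frac n{32J}\Big\rfloor.$$

For Stage III, let $k'=\min\{k,\lfloor n/4\rfloor\}\ge k/5$. The construction uses at most $1+3n/4\le n$ continuous variables, and we let $f$ be constant in the rest. Consider the objective

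$$\frac{\eta}{\eta_0}\,f(x^c/\rho,\,x^d),\qquad\rho^2=\frac{\eta L_0}{\eta_0L}.$$

For a regular instance it satisfies **A2** and **A3**. The rescaling preserves the feasible region, and multiplies $D$ and all differences of values by $\eta/\eta_0$. Thus $\varepsilon$-stationary points correspond to $\zeta$-stationary points of $f$, and likewise in the weak sense. Noise of size $\sigma$ corresponds to noise of size $\sigma_0$.

Take $Q$ to be the integer part of the bound $c\sigma_0^2\max\{d^2,m\}$, $c\sigma_0^2md$ or $mQ_1/50$, according to the stage. In every case $Q\le H^2$ and $T\le H$. The hypothesis on $n$ makes $d'/\log H$ as large a constant as we wish. Therefore $Qe^{-d/512}\le1/20$, and the second term in Theorem 4.9 is at most $1/20$. Also, the keys fail to be regular with probability at most $4Te^{-d'/800}\le1/20$.

For Stages I and II, $\eta_0$ is an absolute constant and $\sigma_0\ge\eta_0$. The hypotheses then give $T\ge2$ and $Q\ge1$.

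For Stage III, choose $r$ to be a large enough constant multiple of $\log H$, rounded up. Then $\eta_0$ is of order $b^{12}$, that is, of order $(\log H)^{-24}$. The extra hypothesis on $\Gamma$ gives $T\ge2$. We may assume that $k\ge C(\log H)^{24}$, since otherwise the claimed bound follows from the term $cmB$ supplied by Stage I. Then $k'\sigma_0\ge100$, so $Q\ge1$. Condition (8) holds because $Q_1\le H^2$ and $k'\le H$. By Hoeffding's inequality, the regularity condition on the vectors $\theta_{j^*}$ fails with probability at most $Te^{-k'/18}\le1/20$.

In each case, then, the stage is $Q$-hard and the instance is regular with probability at least $0.9$. Suppose that an algorithm takes at most $TQ/2$ responses and succeeds with probability at least $2/3$ on every regular instance. By Lemma 4.13, its output has $a_T\ge1/4$ with probability at least $0.6$. Theorem 4.9 bounds this probability by $1/4$, a contradiction. So the number of responses needed exceeds

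$$TQ/2\ge c\,\eta_0(\Gamma/\eta)\,Q.$$

Stage I gives $N^*\ge N_w^*\ge c(n^2+m)B$, and Stage II gives $N^*\ge cmnB$. Stage III gives $N^*\ge c\,\eta_0^3mk^2B\ge c\,mk^2B/(\log H)^{72}$. ∎

The extended poll of [3, 15] is applied only to neighbors whose values are within a trigger of the incumbent's value. In the hard instances, all neighbors of a point have values within $10\eta/\eta_0$ of each other. The lower bounds therefore remain true if (2) is required only of neighbors within a trigger of that size. This is a constant multiple of $\eta$ for the term $mn$, and a polylogarithmic multiple for the term $mk^2$.

## 5 Computational Issues

The algorithm of Section 3 returns a random iterate and has a fixed probability of error. A user may prefer a stopping rule with a prescribed significance level $\alpha\in(0,1/2]$. This costs only logarithmic factors.

### 5.1 Termination and Almost Sure Convergence

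Number the iterations from $t=1$, and modify the algorithm as follows. In Step 3 of iteration $t$, take enough responses that the error exceeds $\eta/16$ with probability at most $\alpha/(4t^2)$. If the incumbent was first used at iteration $t$, return it once it has survived $\lceil2\log(4t^2/\alpha)\rceil$ iterations. Stop in any case, returning the incumbent, once more than $16\Gamma/\eta$ trial points have been accepted.

**Theorem 5.1** *Under **A1**–**A5**, the modified algorithm returns an $\varepsilon$-stationary point with probability at least $1-\alpha$. It takes at most $C\log^2(\Gamma/(\alpha\eta))$ times the number of responses in the first bound of Theorem 4.4. Suppose also that $\mathcal N$ is continuous, and that the algorithm is run with tolerances $\varepsilon_i\to0$ and levels satisfying $\sum\alpha_i<\infty$. Then, with probability 1, every limit point of the outputs satisfies Conditions 1–3.*

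**Proof.** Suppose that every error in Step 3 is at most $\eta/16$. Then each accepted point lowers $f$ by at least $\eta/16$, so the cap on acceptances is never exceeded. Also, every trial point that lowers $f$ by at least $\eta/4$ is accepted.

By Lemma 4.3, an incumbent that is not $\varepsilon$-stationary and was first used at iteration $t$ survives without producing such a trial point with probability at most $(3/5)^{2\log(4t^2/\alpha)}\le\alpha/(4t^2)$. The total probability of failure is at most $\sum_t\alpha/(2t^2)<\alpha$.

The number $t$ of iterations satisfies $t\le(16\Gamma/\eta+1)\lceil2\log(4t^2/\alpha)\rceil$, and hence $t\le C(\Gamma/\eta)\log(\Gamma/(\alpha\eta))$. Step 3 takes $O(M\log(2t/\alpha))$ responses, which gives the stated count. The last assertion follows from the Borel–Cantelli lemma and Lemma 2.2. ∎

Unlike the analysis in [15], this result covers every limit point and does not assume that the best candidate is unique. In exchange, it uses known values of $L$, $\sigma$ and $\Gamma$.

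### 5.2 Limitations

We have counted only responses. Finding $v_0$ and $G$ and solving the quadratic programs in (1) require computation, but no simulation. The constants were chosen for ease of proof, and we have not tested the algorithm numerically. The power of the logarithm in the lower bound for $mk^2$ is large and has not been optimized, so that bound describes growth for large $k$. No lower bound is claimed when $n$ is below the threshold of Theorem 4.14. In particular, the theorem does not cover fixed $n$ as $\varepsilon\to0$.

## 6 Conclusion

For smooth objectives with independent normal noise, and in the parameter range of Theorem 4.14, we have determined the worst-case sampling cost of mixed variable stationarity. The bounds are sharp up to constants without constraints, and up to logarithms with them. Each optimality condition has its own price, in units of $\sigma^2L^3\Gamma\varepsilon^{-6}$. Continuous stationarity costs $n^2$, comparison with the neighbors costs $m$, and the extended poll condition costs $m(n+k^2)$.

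These bounds support the design proposed in [15], since repeated selection with fresh responses attains them. They also indicate how such a method should sample. A fixed significance level suffices for each selection, and a neighbor should be screened by the size of its gradient in the free variables before that gradient is estimated. The exact logarithmic factors, and the corresponding costs under common random numbers, remain to be determined.
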